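# Small Constant Steps Leave No Bias: Rate 1/T for Best-Response Averaging in Polyhedral Games and Expander-based Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a basic method for solving a zero-sum game: one player runs mirror ascent, the other best responds, and the responses are averaged. The GAME algorithm for compressive sensing, multiplicative weights with an oracle, and the dual subgradient method all have this form. With step size $\eta$, the standard error bound after $T$ rounds is $D/(\eta T)+\eta G^2/2$, which gives the rate $T^{-1/2}$. We prove that in every game on polytopes the error is at most $2D/(\eta T)$ once $\eta$ is below a threshold that depends on the game but not on $T$. No uniqueness or nondegeneracy is assumed. This establishes the $1/T$ rate that Jafarpour, Cevher and Schapire observed for GAME and left open. For Euclidean updates on arbitrary compact convex sets, we reduce the second term to $o(\eta)$, and to $O(\eta^{1+\alpha})$ with a game-dependent $\alpha>0$ if the sets are semi-algebraic. For lossless expanders and signals of known $\ell_1$-norm, we give an explicit threshold that depends on the smallest nonzero entry but not on the noise, provided the noise is no larger than the signal. Examples show that a constant step cannot beat $T^{-1/2}$ uniformly over games.

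## I. INTRODUCTION

A sparse signal measured by the adjacency matrix $\Phi$ of an expander can be recovered from $y$ by minimizing $\|\Phi x-y\|_1$ over an $\ell_1$-ball [1]. Jafarpour, Cevher and Schapire [2] solve this nonsmooth program as a game. Their GAME algorithm moves a dual vector by projected gradient steps, answers each dual vector with a single column of $\Phi$, and averages the answers. They proved an error bound of order $T^{-1/2}$. Their experiments showed decay of order $1/T$ and a preference for sparse solutions, and they left this discrepancy as an open problem.

The question concerns more than one algorithm. The same scheme is the multiplicative-weights game solver of Freund and Schapire [3], the dual subgradient method with primal averaging [4], and boosting with prescribed steps [5]. The standard analysis of all of these bounds the error of the averaged response by

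$$\frac{D}{\eta T}+\frac{\eta G^2}{2},\tag{1}$$

where $D$ measures the size of the dual domain and $G$ bounds the gradients. The second term is a bias that does not decay with $T$. It forces the step size to shrink with the target accuracy, and it is the source of the square root. It also appears unavoidable, because the dual objective is nonsmooth and its gradients need not become small near the optimum.

We show that, for a fixed game, the bias is of smaller order than (1) suggests, and that on polytopes it vanishes.

- **Polytopes (Section III).** Below a game-dependent step size, the error is at most $2D/(\eta T)$ for every $T$. This holds for Euclidean and entropic updates, under any tie-breaking, and it is stable under noise. The responder leaves the optimal face only finitely often. As a consequence, coordinate descent and sign descent on the exponential loss, with a small fixed step, attain the exact maximum margin on separable data at rate $1/T$.
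- **Convex sets (Section IV).** For Euclidean updates the bias is $o(\eta)$ in every finite-dimensional game. With suitable steps, the rate is therefore always $o(T^{-1/2})$. It is $O(T^{-1/2-c})$, for some game-dependent $c>0$, on semi-algebraic sets. It is $O(T^{-2/3})$ for eigenvalue games with a strictly complementary solution whose dual part is interior.
- **Expanders (Section V).** When the $\ell_1$-norm of the signal is known, the threshold is explicit. The iteration count of GAME then becomes linear, rather than quadratic, in the signal-to-noise ratio. The price is a factor polynomial in the number of measurements and in the dynamic range of the signal.
- **Limits (Section VI).** The term $1/(\eta T)$ is necessary, the threshold must depend on the game, and $o(\eta)$ cannot be improved to a higher power of $\eta$ in general.

The closest earlier results come from network optimization. Huang and Neely [6] show that dual iterates stay near a unique, locally polyhedral optimum. Under such an assumption, Supittayapornpong, Huang and Neely [7] reach accuracy $\varepsilon$ in $O(1/\varepsilon)$ rounds, using a step proportional to $\varepsilon$ and discarding a transient. We keep the step fixed, discard nothing, and allow degenerate games. Degeneracy matters here, since a noiseless recovery problem has a whole cone of dual optima. When the dual vector is unconstrained and the target is exactly attainable, the scheme is herding. Its $1/T$ rate in that case follows from the perceptron boundedness theorem [8]; see also [9].

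Other $1/T$ results change the algorithm by smoothing or optimism [10], [11], assume curved feasible sets [11], or let both players take gradient steps [12]. We analyze the unmodified scheme, and we do not claim to improve the worst-case complexity of those methods. The lower bound of Klein and Young [13] uses instances that grow with the accuracy, so it is consistent with our results.

The proofs use one device. The usual potential function maximizes the regularized cumulative payoff over all dual vectors. We add a second potential that maximizes it only over a set on which the optimal responses have zero payoff. Far from this set, the first potential does not increase. Near the set, the responses that cause the oscillation leave the second potential unchanged. We track the larger of the two, after a small shift.

## II. PRELIMINARIES

A *game* consists of compact convex sets $K\subset\mathbb R^M$ and $X\subset\mathbb R^N$ and a payoff $\mathcal L(P,x)$ that is affine in each argument. We assume that $K$ has more than one point. Define

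$$v=\min_{x\in X}\max_{P\in K}\mathcal L(P,x),\qquad \operatorname{gap}(x)=\max_{P\in K}\mathcal L(P,x)-v,$$

$$g(P)=\min_{x\in X}\mathcal L(P,x)-v,\qquad K^*=\{P\in K: g(P)=0\}.$$

By the minimax theorem, $g\le0$ on $K$ and $K^*$ is nonempty. Subtracting a constant from $\mathcal L$ changes nothing, so **all proofs in Sections III and IV take $v=0$**. The game is *polyhedral* if $K$ and $X$ are polytopes.

Fix a norm $\|\cdot\|$ on $\mathbb R^M$ with dual norm $\|\cdot\|_*$. A *regularizer* is a continuous convex function $\mathcal R$ on $K$, together with a nonempty set $K^\circ\subseteq K$ near which $\mathcal R$ extends differentiably. Its Bregman divergence is

$$\mathcal B(P,Q)=\mathcal R(P)-\mathcal R(Q)-\nabla\mathcal R(Q)^\top(P-Q),\qquad P\in K,\ Q\in K^\circ .$$

We make three standard assumptions (cf. [14]).

- **(R1)** $\mathcal B(P,Q)\ge\frac12\|P-Q\|^2$.
- **(R2)** For $Q\in K^\circ$ and affine $h$, the maximizer of $h-\mathcal B(\cdot,Q)$ over $K$ lies in $K^\circ$.
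- **(R3)** If $Q_n\in K^\circ$ and $Q_n\to P$, then $\mathcal B(P,Q_n)\to0$.

They hold for the *Euclidean* regularizer $\frac12\|P\|_2^2$, with $K^\circ=K$. They also hold for the negative entropy on the simplex, with the $\ell_1$-norm and with $K^\circ$ the relative interior.

For a nonempty closed convex set $E\subseteq K$, put

$$\Delta_E(Q)=\min_{P\in E}\mathcal B(P,Q).$$

In the Euclidean case we allow any nonempty closed convex $E\subseteq\mathbb R^M$, and $\Delta_E=\frac12\operatorname{dist}(\cdot,E)^2$.

## III. EXACT CONVERGENCE IN POLYHEDRAL GAMES

Algorithm 1 states the scheme. To cover measurement noise, it allows affine perturbations $e^t$ with $|e^t|\le\nu$ on $K$. Unless we say otherwise, $e^t=0$ and $\nu=0$.

> **Algorithm 1** Mirror ascent against a best response
>
> **Inputs:** a game, a regularizer, $P^1\in K^\circ$, and steps $\eta_1,\dots,\eta_T>0$.
>
> 1. **for** $t=1,\dots,T$ **do**
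> 2. &emsp;Choose any $x^t\in\arg\min_{x\in X}\mathcal L(P^t,x)$.
> 3. &emsp;Set $h^t=\mathcal L(\cdot,x^t)+e^t$.
> 4. &emsp;Set $P^{t+1}=\arg\max_{P\in K}\{\eta_th^t(P)-\mathcal B(P,P^t)\}$.
> 5. **end for**
> 6. Output $\hat x=\frac1H\sum_t\eta_tx^t$, where $H=\sum_t\eta_t$.

Let $D=\max_{P\in K}\mathcal B(P,P^1)$. Let $G>0$ bound the dual norms of the gradients of all the functions $\mathcal L(\cdot,x)$, $x\in X$, and $h^t$.

**Remark III.1.** *GAME is the Euclidean case with $K=[-1,1]^M$, $X=\{\|x\|_1\le\tau\}$, $\mathcal L(P,x)=P^\top(\Phi x-y)$, $P^1=0$, a constant step, and vertex responses. For GAME, $D=M/2$.*

The next lemma holds in every game. Parts (a) and (b) contain the usual analysis of mirror ascent [15]. Part (c) is the additional ingredient.

**Lemma III.1.** *We have $\|P^{t+1}-P^t\|\le2\eta_tG$. There are affine functions $n^t$, nonnegative on $K$ and zero at $P^{t+1}$, such that $\xi^t\doteq\eta_t(h^t+n^t)$ satisfies*

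$$\nabla\xi^t=\nabla\mathcal R(P^{t+1})-\nabla\mathcal R(P^t).\tag{2}$$

*Moreover, for every $E$ as above and every $\delta>0$, there are numbers $\Psi_1,\dots,\Psi_{T+1}$ with $\Psi_1\le\delta$ and the following properties.*

*(a) For all $P\in K$, $\ \sum_{t\le T}\xi^t(P)\le\Psi_{T+1}+D$.*

*(b) If $\Delta_E(P^{t+1})\ge\delta$, then $\Psi_{t+1}\le\Psi_t+\eta_th^t(P^t)+\eta_t^2G^2/2$.*

*(c) If $\Delta_E(P^{t+1})<\delta$, then $\Psi_{t+1}\le\Psi_t+\xi^t(Q)$ for some $Q\in E$ with $\|Q-P^{t+1}\|\le\sqrt{2\delta}$.*

*Proof:* Compare $P^{t+1}$ with $P^t$ in step 4. By (R1),

$$\tfrac12\|P^{t+1}-P^t\|^2\le\eta_tG\|P^{t+1}-P^t\|,$$

which is the first claim. Define

$$n^t(P)=\eta_t^{-1}\big(\nabla\mathcal R(P^{t+1})-\nabla\mathcal R(P^t)-\eta_t\nabla h^t\big)^\top(P-P^{t+1}).$$

First-order optimality in step 4 says that $n^t\ge0$ on $K$. Equation (2) is immediate.

Let $F_t=\sum_{s<t}\xi^s-\mathcal B(\cdot,P^1)$. The function $\mathcal B(\cdot,P^t)-\mathcal B(\cdot,P^{t+1})$ is affine, and by (2) it has the same gradient as $\xi^t$. By induction, there are constants $V_t$, with $V_1=0$, such that

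$$F_t(P)=V_t-\mathcal B(P,P^t).\tag{3}$$

Evaluating $F_{t+1}=F_t+\xi^t$ at $P^{t+1}$ and using (R1) gives

$$V_{t+1}-V_t=\eta_th^t(P^{t+1})-\mathcal B(P^{t+1},P^t)\le\eta_th^t(P^t)+\eta_t^2G^2/2.\tag{4}$$

Now set

$$W_t=\max_{P\in E}F_t(P)=V_t-\Delta_E(P^t),\qquad\Psi_t=\max\{V_t,\ W_t+\delta\}.$$

Then $\Psi_1\le\delta$. Part (a) follows from $F_{T+1}\le V_{T+1}\le\Psi_{T+1}$.

In case (b), $\Psi_{t+1}=V_{t+1}$. Since $V_t\le\Psi_t$, the claim follows from (4).

In case (c), let $Q\in E$ attain $\Delta_E(P^{t+1})$. The distance bound follows from (R1), and

$$\Psi_{t+1}=F_{t+1}(Q)+\delta=F_t(Q)+\delta+\xi^t(Q)\le\Psi_t+\xi^t(Q).\qquad\blacksquare$$

We now define the threshold for a polyhedral game. Write $K=\{P:c(P)\ge0\text{ for all }c\in\mathcal C\}$, where $\mathcal C$ is a finite set of affine functions. Let $\mathcal F$ consist of $\mathcal C$ and the functions $\mathcal L(\cdot,x)-v$ for the vertices $x$ of $X$.

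Every $f\in\mathcal F$ is nonnegative on $K^*$. Call $f$ *tight* if it vanishes on $K^*$, and *loose* otherwise. By averaging, there is a point $\bar P\in K^*$ at which every loose function is positive. Since $\mathcal F$ is finite, we can choose $0<r\le\operatorname{diam}(K)/2$ with

$$3r\|\nabla f\|_*\le f(\bar P)\qquad\text{for every loose }f.\tag{5}$$

Let

$$\kappa=\inf\{-g(Q):Q\in K^\circ,\ \Delta_{K^*}(Q)\ge r^2/8\},\qquad\eta_0=\min\Big\{\frac r{4G},\ \frac{\kappa}{3G^2}\Big\},\tag{6}$$

with $\inf\emptyset=\infty$.

We have $\kappa>0$. Otherwise, by compactness, some sequence $Q_n$ with $\Delta_{K^*}(Q_n)\ge r^2/8$ would converge to a point of $K^*$, contradicting (R3). Thus $\eta_0>0$. It does not depend on $T$ or $P^1$, and it depends on the perturbations only through $G$.

**Theorem III.1.** *In a polyhedral game, suppose that $\eta_t\le\eta_0$ for all $t$. Then, for every $T$,*

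$$\max_{P\in K}\frac1H\sum_{t=1}^T\eta_th^t(P)\le v+\frac{2D}H+2\nu.\tag{7}$$

*In particular, without perturbations, a constant step $\eta\le\eta_0$ gives $\operatorname{gap}(\hat x)\le2D/(\eta T)$.*

*Proof:* Apply Lemma III.1 with $E=K^*$ and $\delta=r^2/8$. By (R1), $D\ge\operatorname{diam}(K)^2/8$, so $3\delta\le D$. Let

$$\zeta^t=\xi^t-\eta_te^t=\eta_t\big(\mathcal L(\cdot,x^t)+n^t\big).$$

The response $x^t$ is a convex combination of vertices that are themselves best responses. The functions in $\mathcal F$ attached to these vertices take the value $g(P^t)\le0$ at $P^t$. By Farkas' lemma, $n^t$ is a nonnegative combination of members of $\mathcal C$ that vanish at $P^{t+1}$. Hence:

$$\zeta^t\text{ is a nonnegative combination of functions }f\in\mathcal F\text{ with }\min\{f(P^t),f(P^{t+1})\}\le0.\tag{8}$$

In particular $\zeta^t(\bar P)\ge0$. We claim that in every round

$$\Psi_{t+1}\le\Psi_t+\tfrac13\zeta^t(\bar P)+\eta_t\nu.\tag{9}$$

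*Case 1: $\Delta_{K^*}(P^{t+1})\ge\delta$.* Then $g(P^{t+1})\le-\kappa$. Since $g$ is $G$-Lipschitz, $g(P^t)\le-\kappa+2\eta_tG^2$. Also $h^t(P^t)\le g(P^t)+\nu$. Part (b) of the lemma gives

$$\Psi_{t+1}-\Psi_t\le\eta_t\big(-\kappa+\tfrac52\eta_tG^2+\nu\big)\le\eta_t\nu .$$

*Case 2: $\Delta_{K^*}(P^{t+1})<\delta$.* Take $Q\in K^*$ from part (c). It lies within $r/2$ of $P^{t+1}$, and hence within $r/2+2\eta_tG\le r$ of $P^t$.

Consider a function $f$ that occurs in (8). If $f$ is tight, then $f(Q)=f(\bar P)=0$. If $f$ is loose, then $f(Q)\le r\|\nabla f\|_*\le f(\bar P)/3$ by (5). Therefore $\zeta^t(Q)\le\zeta^t(\bar P)/3$. Since $\xi^t(Q)\le\zeta^t(Q)+\eta_t\nu$, the claim (9) follows.

Put $Z=\sum_t\zeta^t(\bar P)$. Summing (9), and applying part (a) at $\bar P$, gives

$$\Psi_{T+1}\le\delta+\tfrac13Z+\nu H,\qquad Z\le\Psi_{T+1}+D+\nu H .$$

Eliminating $Z$ yields

$$\Psi_{T+1}\le\tfrac12(3\delta+D)+2\nu H\le D+2\nu H.$$

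Finally, $\eta_th^t\le\xi^t$ on $K$, so part (a) gives (7). ■

The theorem concerns the averaged response. The iterates $P^t$ need not converge. Our first corollary accounts for both observations in [2].

**Corollary III.1.** *For every $\Phi$, $y$ and $\tau>0$ there are $\eta_0,\gamma>0$ such that GAME with any constant step $\eta\le\eta_0$ satisfies, for all $T$,*

$$\|\Phi\hat x-y\|_1\le\min_{\|x\|_1\le\tau}\|\Phi x-y\|_1+\frac M{\eta T}.$$

*In all but at most $M/(\eta\gamma)$ rounds of an infinite run, the selected signed column is a best response to every optimal dual vector.*

*Proof:* The first claim is Theorem III.1 with $D=M/2$. For the second, evaluate (7) at $\bar P$ to get $\sum_t\eta(\mathcal L(\bar P,x^t)-v)\le M$. Every term is nonnegative. A vertex whose function is loose contributes at least $\eta\gamma$, where $\gamma$ is the least value at $\bar P$ of a loose function. If no function is loose, any $\gamma$ will do. ■

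Knowledge of the threshold can be avoided at an arbitrarily small cost in the rate.

**Corollary III.2.** *If $\eta_t\to0$, then $\operatorname{gap}(\hat x)=O(1/\sum_{t\le T}\eta_t)$ in every polyhedral game, with a constant depending on the game, the regularizer and the schedule. For example, $\eta_t=1/\ln(t+1)$ gives $O((\log T)/T)$.*

*Proof:* Choose $t_0$ such that $\eta_t\le\eta_0$ for $t\ge t_0$, and apply Theorem III.1 from $P^{t_0}$. The earlier rounds, and $\max_P\mathcal B(P,P^{t_0})$, contribute quantities independent of $T$. ■

The entropic case has a consequence for classification. Let $z_1,\dots,z_n$ be examples multiplied by their labels. Let $X$ be a polytope that is the unit ball of a norm $\|\cdot\|_X$. Suppose that the maximum margin $\gamma^*=\max_{x\in X}\min_iz_i^\top x$ is positive. Normalized steepest descent on the exponential loss starts at $w^1=0$ and sets

$$w^{t+1}=w^t+\eta x^t,\qquad x^t\in\arg\max_{x\in X}\sum_ie^{-z_i^\top w^t}z_i^\top x .$$

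The $\ell_1$-ball gives boosting with a fixed step, and the cube gives sign descent.

**Corollary III.3.** *There is $\eta_0>0$, depending on the data and the norm, such that for $\eta\le\eta_0$ and $T>2\ln n/(\eta\gamma^*)$,*

$$\min_i\frac{z_i^\top w^{T+1}}{\|w^{T+1}\|_X}\ge\gamma^*-\frac{2\ln n}{\eta T}.$$

*Proof:* The weights $P^t_i\propto e^{-z_i^\top w^t}$ follow Algorithm 1 with the entropic regularizer and $\mathcal L(P,x)=-\sum_iP_iz_i^\top x$. Here $v=-\gamma^*$ and $D=\ln n$. Theorem III.1 gives $\min_iz_i^\top w^{T+1}\ge\gamma^*\eta T-2\ln n$. Also $\|w^{T+1}\|_X\le\eta T$. ■

The earlier guarantees that we know of for these methods lose a term proportional to the step [5], [16], or use decaying steps to obtain the rate $\tilde O(T^{-1/2})$ [17]. AdaBoost with its usual, larger steps can fail to reach the maximum margin [18].

## IV. GENERAL CONVEX GAMES

Without polytopes, a response can be arbitrarily close to the optimal face without lying on it. Lemma III.1 still applies, and it bounds the bias by $\eta$ times the average distance of the responses from that face.

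An *eigenvalue game* has $X=\{S\succeq0:\operatorname{tr}S=1\}$ and $\mathcal L(P,S)=\langle A(P),S\rangle$, where $A(P)$ is a symmetric matrix depending affinely on $P$. Call it *strictly complementary* if there are an optimal $P^*$ in the interior of $K$ and an optimal $S^*$ whose range is the whole bottom eigenspace of $A(P^*)$.

**Theorem IV.1.** *Consider any game, the Euclidean regularizer, and a constant step $\eta\le1$. There are a constant $C$ and a function $\beta(\eta)=o(\eta)$ as $\eta\to0$, both depending only on the game, such that for all $T$*

$$\operatorname{gap}(\hat x)\le\frac C{\eta T}+\beta(\eta).\tag{10}$$

*Consequently, suitable steps $\eta=\eta(T)$ give $\operatorname{gap}(\hat x)=o(T^{-1/2})$. Moreover:*

*(i) If $K$ and $X$ are semi-algebraic, one can take $\beta(\eta)=O(\eta^{1+\alpha})$ for some game-dependent $\alpha>0$. This gives the rate $T^{-(1+\alpha)/(2+\alpha)}$.*

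*(ii) In a strictly complementary eigenvalue game, one can take $\beta(\eta)=O(\eta^2)$. This gives the rate $T^{-2/3}$.*

The set $E$ in the proof is an analogue of the $\mathcal U$-space of [19]. We use standard facts about faces and relative interiors [20].

*Proof:* Give an affine function $f$ on $\mathbb R^M$ the norm $\|f\|=\|(f(0),\nabla f)\|_2$. Constants below depend only on the game.

*Step 1: the optimal faces.* Let $\mathcal A=\{\mathcal L(\cdot,x):x\in X\}$, and let $\mathcal N$ be the closed cone of affine functions that are nonnegative on $K$. The optimal responses form the nonempty convex set $\mathcal A^*=\mathcal A\cap(-\mathcal N)$.

Choose $\bar a$ in the relative interior of $\mathcal A^*$. Let $\mathcal A_0$ be the smallest face of $\mathcal A$ containing $\bar a$. Let $\mathcal N_0$ be the smallest face of $\mathcal N$ containing $-\bar a$. Then

$$\mathcal A^*\subseteq\mathcal A_0,\qquad-\mathcal A^*\subseteq\mathcal N_0 .$$

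The points $\bar a$ and $-\bar a$ are relatively interior to these faces, so $0$ is relatively interior to $\mathcal A_0+\mathcal N_0$.

Let $\mathcal V$ be the span of $\mathcal A_0+\mathcal N_0$. Since $\mathcal N_0$ is a cone, $\mathcal V$ contains both $\mathcal A_0$ and $\mathcal N_0$. Let $E\subseteq\mathbb R^M$ be the common zero set of the functions in $\mathcal V$.

Every function in $\mathcal A_0+\mathcal N_0$ is nonnegative on $K^*$. As $0$ is a relative interior point, they all vanish on $K^*$. Thus $E$ is an affine subspace containing $K^*$, and its normal space is $\{\nabla z:z\in\mathcal V\}$. Also, for some $\theta>0$, the set $\mathcal A_0+\mathcal N_0$ contains every $z\in\mathcal V$ with $\|\nabla z\|_2\le\theta$.

Given $P\in K$, we can therefore choose $z=a+n\in\mathcal A_0+\mathcal N_0$ with $z(P)=-\theta\operatorname{dist}(P,E)$. Since $n(P)\ge0$,

$$g(P)\le a(P)\le-\theta\operatorname{dist}(P,E).\tag{11}$$

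*Step 2: the potential.* Put $\rho=\eta\big(2G+G^2/(2\theta)\big)$. Apply Lemma III.1 with this $E$ and $\delta=\rho^2/2$. Write $a^t=h^t$ and

$$\ell(a,n)=\operatorname{dist}(a,\mathcal A_0)+\operatorname{dist}(n,\mathcal N_0).$$

In case (b) of the lemma, $\operatorname{dist}(P^t,E)\ge\rho-2\eta G=\eta G^2/(2\theta)$. Then (11) gives $\Psi_{t+1}\le\Psi_t$.

In case (c), the point $Q\in E$ lies within $\rho$ of $P^{t+1}$ and within $2\rho$ of $P^t$. For any $a\in\mathcal A_0$ we have $a(Q)=0$ and $a^t(P^t)\le a(P^t)$. Hence

$$a^t(Q)\le(a^t-a)(Q)-(a^t-a)(P^t)\le2\rho\|a^t-a\|.$$

For any $n\in\mathcal N_0$ we have $n(Q)=0$ and $n^t(P^{t+1})=0\le n(P^{t+1})$. In the same way, $n^t(Q)\le\rho\|n^t-n\|$.

Thus $\Psi_{t+1}\le\Psi_t+2\eta\rho\,\ell(a^t,n^t)$ in both cases.

Let $\hat z$ and $\hat\ell$ be the averages over $t\le T$ of $a^t+n^t$ and $\ell(a^t,n^t)$. Part (a) of the lemma gives

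$$\max_K\hat z\le\frac{D+\delta}{\eta T}+2\rho\hat\ell .$$

By (2), $\|\nabla\hat z\|_2\le\operatorname{diam}(K)/(\eta T)$. Also $\hat z\ge0$ on $K^*$, and $\mathcal L(\cdot,\hat x)\le\hat z$ on $K$. It follows that

$$\|\hat z\|\le C_1\Big(\frac1{\eta T}+\eta\hat\ell\Big),\qquad\operatorname{gap}(\hat x)\le C_2\|\hat z\|.\tag{12}$$

*Step 3: closing the inequality.* The vector $\eta\nabla n^t$ is the displacement made by the Euclidean projection onto $K$, so $\|\nabla n^t\|_2\le G$. As $n^t(P^{t+1})=0$, all the $n^t$ lie in a fixed closed ball. Enlarge this ball to contain $-\bar a$, and let $\mathcal N'$ be its intersection with $\mathcal N$. Define

$$\mathcal W=\operatorname{conv}\{(a+n,\ \ell(a,n)):a\in\mathcal A,\ n\in\mathcal N'\},\qquad\omega(s)=\max\{w:(z,w)\in\mathcal W,\ \|z\|\le s\}.$$

The set $\mathcal W$ is compact and contains $(0,0)$.

Suppose $(0,w)\in\mathcal W$, and write it as a finite convex combination with positive weights, arising from pairs $(a_i,n_i)$. The mean of the $a_i$ lies in $\mathcal A^*\subseteq\mathcal A_0$. The mean of the $n_i$ lies in $-\mathcal A^*\subseteq\mathcal N_0$. Because $\mathcal A_0$ and $\mathc{N}_0$ are faces, they contain every $a_i$ and every $n_i$, respectively. Hence $w=0$. By compactness, the bounded nondecreasing function $\omega$ satisfies $\omega(s)\to0$ as $s\to0$.

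Since $(\hat z,\hat\ell)\in\mathcal W$, (12) gives

$$\|\hat z\|\le C_1\Big(\frac1{\eta T}+\eta\,\omega(\|\hat z\|)\Big).\tag{13}$$

Put $C_3=C_1(1+\sup\omega)$. If $\eta^2T\le1$, then $\|\hat z\|\le C_3/(\eta T)$. Otherwise $\|\hat z\|\le C_3\eta$, and we substitute this bound into the right side of (13). In both cases (10) holds with

$$\beta(\eta)=C_1C_2\,\eta\,\omega(C_3\eta)=o(\eta).$$

For each fixed $\lambda$, the step $\eta=\lambda/\sqrt T$ gives $\limsup_T\sqrt T\operatorname{gap}(\hat x)\le C/\lambda$. Letting $\lambda$ grow slowly with $T$ gives the rate $o(T^{-1/2})$.

*Step 4: the special cases.* In case (i), all the sets above are semi-algebraic, by the Tarski–Seidenberg and Carathéodory theorems. Hence so is $\omega$. A semi-algebraic function tending to zero at $0$ is $O(s^\alpha)$ there for some $\alpha>0$ [21, Ch. 2]. This proves the bound on $\beta$, and we take $\eta=T^{-1/(2+\alpha)}$.

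In case (ii), let $U$ be the bottom eigenspace of $A(P^*)$, and let $X_0$ consist of the matrices in $X$ with range inside $U$. Since $S^*$ is optimal and relatively interior to $X_0$, the face $\mathcal A_0$ contains $\mathcal L(\cdot,S)$ for every $S\in X_0$.

For $S\in X$, let $m(S)$ be its trace on $U^\perp$. The spectral gap of $A(P^*)$ gives $m(S)=O(\mathcal L(P^*,S))$. Replace each eigenvector of $S$ by a nearest unit vector in $U$. By Jensen's inequality, the resulting matrix of $X_0$ is within Frobenius distance $\sqrt{2m(S)}$ of $S$.

Since $P^*$ is interior to $K$, we also have $\operatorname{dist}(n,\mathcal N_0)\le\|n\|=O(n(P^*))$ for $n\in\mathcal N$. Therefore

$$\ell(a,n)=O\big(\sqrt{(a+n)(P^*)}\big)\quad\text{on }\mathcal A\times\mathcal N'.$$

Jensen's inequality now gives $\omega(s)=O(\sqrt s)$. Solving (13) yields $\|\hat z\|=O(1/(\eta T)+\eta^2)$, and we take $\eta=T^{-1/3}$. ■

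## V. EXPANDER-BASED COMPRESSIVE SENSING

For a noisy measurement vector, the threshold in Corollary III.1 may depend delicately on the noise. We avoid this by applying Theorem III.1 to the noiseless game and treating the noise as a perturbation.

**Definition V.1.** *A left-$d$-regular bipartite graph is a $(k,\epsilon,d)$-expander if every set $\Lambda$ of at most $k$ left vertices has at least $(1-\epsilon)d|\Lambda|$ neighbors.*

Throughout this section, $\Phi$ is $1/d$ times the $M\times N$ adjacency matrix of a $(2k,\epsilon,d)$-expander with $\epsilon\le1/8$. Then $\|\Phi z\|_1\le\|z\|_1$ for all $z$. We use the robust null space property from [1], in the form of [22, Theorem 13.11]. For $\epsilon\le1/8$, it states that

$$\|z_S\|_1\le\tfrac12\|z_{S^c}\|_1+2\|\Phi z\|_1\qquad\text{for all }z\in\mathbb R^N,\ |S|\le k.\tag{14}$$

Its standard dual form is the following.

**Lemma V.1.** *If $|S|\le k$ and $w\in\mathbb R^S$, then some $Q\in\mathbb R^M$ satisfies*

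$$\|Q\|_\infty\le2\|w\|_\infty,\qquad(\Phi^\top Q)_S=w,\qquad\|(\Phi^\top Q)_{S^c}\|_\infty\le\tfrac12\|w\|_\infty .$$

*Proof:* Assume $\|w\|_\infty=1$, and extend $w$ by zeros. The right side of (14) is the support function of the compact convex set

$$\{\Phi^\top Q-b:\ \|Q\|_\infty\le2,\ b_S=0,\ \|b\|_\infty\le\tfrac12\}.$$

By (14), this support function is at least $w^\top z$ for all $z$. So the set contains $w$. ■

**Theorem V.1.** *Let $x^*\ne0$ be $k$-sparse, let $\tau=\|x^*\|_1$, and let $x_{\min}$ be the smallest magnitude of a nonzero entry of $x^*$. Let $y=\Phi x^*+\mu$ with $\|\mu\|_1\le\tau$. Run GAME with radius $\tau$ and a constant step*

$$\eta\le\frac{x_{\min}}{21000\,\tau^2\sqrt M}.\tag{15}$$

*Then, for every $T$,*

$$\|\Phi\hat x-y\|_1\le\frac M{\eta T}+2\|\mu\|_1,\qquad\|\hat x-x^*\|_1\le\frac{8M}{\eta T}+24\|\mu\|_1 .$$

*The number of the first $T$ rounds that select a column outside the support of $x^*$ is at most $8(M/\eta+3T\|\mu\|_1)/\tau$.*

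*Proof:* Use the payoff $\mathcal L(P,x)=P^\top\Phi(x-x^*)$, whose value is zero, and the perturbation $e^t(P)=-P^\top\mu$. The perturbation does not affect best responses, so Algorithm 1 is exactly GAME on $y$. We may take $\nu=\|\mu\|_1$ and $G=3\tau$.

Let $S$ be the support of $x^*$, let $\sigma_i=\operatorname{sign}(x_i^*)$, and write $u=-\Phi^\top P$. Then

$$-g(P)=\sum_{i\in S}|x_i^*|\,\big(\|u\|_\infty-\sigma_iu_i\big).\tag{16}$$

Hence $K^*$ consists of the points of the cube with $\sigma_iu_i=\|u\|_\infty$ for all $i\in S$. The vertices $\sigma_i\tau\mathbf e_i$ with $i\in S$ give tight functions.

*The radius $r$.* By Lemma V.1, there is $\bar P$ with $\|\bar P\|_\infty\le1/2$ whose vector $u$ equals $\sigma/4$ on $S$ and is at most $1/8$ in magnitude elsewhere. Thus $\bar P\in K^*$.

Each remaining vertex has payoff at least $\tau/8$ at $\bar P$, and a gradient of norm at most $2\tau$. Each constraint $1\pm P_j$ is at least $1/2$ at $\bar P$. So (5) holds with $r=1/48$.

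*The constant $\kappa$.* Fix $P$ in the cube and put $s=-g(P)/x_{\min}$. By (16), the numbers $b_i=\|u\|_\infty-\sigma_iu_i$, $i\in S$, lie in $[0,s]$.

Lemma V.1 gives $Q$ with $\|Q\|_\infty\le4s$ such that $-\Phi^\top Q$ equals $\sigma_i(b_i+s)$ at each $i\in S$ and is at most $s$ in magnitude elsewhere. The vector $-\Phi^\top(P+Q)$ therefore equals $\sigma_i(\|u\|_\infty+s)$ at each $i\in S$, and no entry is larger in magnitude. Consequently

$$P'=\frac{P+Q}{1+4s}\in K^*,\qquad\|P'-P\|_2\le8s\sqrt M .$$

If $\Delta_{K^*}(P)\ge r^2/8$, then $\operatorname{dist}(P,K^*)\ge1/96$. This forces $s\ge1/(768\sqrt M)$. Thus $\kappa\ge x_{\min}/(768\sqrt M)$, and (15) implies $\eta\le\eta_0$.

*Conclusion.* The first bound is (7) with $D=M/2$.

For the second, put $z=\hat x-x^*$. Since $\|\hat x\|_1\le\|x^*\|_1$, we have $\|z_{S^c}\|_1\le\|z_S\|_1$. Then (14) gives

$$\|z\|_1\le8\|\Phi z\|_1\le8\big(\|\Phi\hat x-y\|_1+\|\mu\|_1\big).$$

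Finally, (7) at $\bar P$ gives $\sum_t\mathcal L(\bar P,x^t)\le M/\eta+3T\|\mu\|_1$. Every term is nonnegative, and each column outside $S$ contributes at least $\tau/8$. ■

**Remark V.1.** *Let $\mathrm{SNR}_1=\tau/\|\mu\|_1$, and take equality in (15). Then $O(M^{3/2}(\tau/x_{\min})\,\mathrm{SNR}_1)$ rounds give $\|\hat x-x^*\|_1=O(\|\mu\|_1)$, with one step size for all admissible noise levels. The analysis in [2] uses $O(M\,\mathrm{SNR}_1^2)$ rounds and a step tuned to the noise. The new bound is better when $\mathrm{SNR}_1\gg\sqrt M\,\tau/x_{\min}$. We have not optimized the constants.*

## VI. LOWER BOUNDS

The first two examples are instances of GAME with $\tau=1$. They hold for every way of breaking ties among vertices.

**Theorem VI.1.** *Let $T\ge8$.*

*(a) On one fixed instance, every constant step $\eta\le1/2$ gives $\operatorname{gap}(\hat x)\ge\min\{1/18,\ 1/(6\eta T)\}$.*

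*(b) For every $\eta>0$, there is a $2\times4$ instance with entries bounded by $2$, independent of $T$, on which $\operatorname{gap}(\hat x)\ge\min\{\eta,1\}/16$.*

*Consequently, for every $T\ge8$ and every constant step, one of these instances has $\operatorname{gap}(\hat x)\ge1/(18\sqrt T)$.*

*Proof:* (a) Take $\Phi=\frac13(1,1,1)^\top$ and $y=(0,0,\frac13)^\top$. The objective is $(2|x|+|x-1|)/3$, so $\operatorname{gap}(x)=x/3$ for $x\in[0,1]$.

The dual iterate has the form $(p,p,q)$. The response is $-1$ if $2p+q>0$, and $+1$ if $2p+q<0$. A response $+1$ raises $p$ by $\eta/3$ and leaves $q$ unchanged. A response $-1$ lowers $p$ by $\eta/3$ and lowers $q$ by $2\eta/3$, subject to clipping at $-1$.

By induction, $|2p+q|\le4\eta/3$ and $q\in[-1,0]$, and $p$ is never clipped. Thus $\hat x=3p/(\eta T)$, where $(p,p,q)=P^{T+1}$.

If $q=-1$, then $p\ge1/6$, so $\hat x\ge1/(2\eta T)$.

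Otherwise, let $m$ be the number of responses equal to $-1$. Then $2p+q=\frac{2\eta}3(T-3m)$, so $m\le(T+2)/3$. This gives $\hat x=(T-2m)/T\ge1/6$.

(b) Put $\lambda=\min\{\eta,1\}/4$ and

$$\Phi=\begin{pmatrix}1&-1&2&-2\\1&1&1-\lambda&1-\lambda\end{pmatrix},\qquad y=\begin{pmatrix}0\\2\end{pmatrix}.$$

The optimal value is $1$, attained at $(\frac12,\frac12,0,0)$.

The second residual is always negative. So from round 2 on, $P^t=(p,-q)$ with $0<q\le1$. A signed column $(s,c)$ has payoff $ps-qc+2q$. Since $(s,-c)$ is also a signed column, every best response from round 2 on has $c>0$.

A response with $c=1$ must be at least as good as both columns with $c=1-\lambda$. This forces $|p|\le\lambda$. In the next round $|p|\ge\min\{1,\eta-\lambda\}>\lambda$, so the next response has $c=1-\lambda$.

Hence at least $\lfloor(T-1)/2\rfloor\ge T/4$ responses have $c=1-\lambda$. The second residual of $\hat x$ then has magnitude at least $1+\lambda/4$.

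For the last claim, use (b) if $\eta\ge T^{-1/2}$, and (a) otherwise. ■

Part (a) shows that the step $\eta\propto T^{-1/2}$ prescribed in [2] really does produce error of order $T^{-1/2}$ on a fixed instance. Part (b) shows that no positive threshold works for all bounded instances. Our last example shows that some restriction on the geometry is needed in Theorems III.1 and IV.1(i).

**Theorem VI.2.** *There are a game with $K=[-1,1]$ and $X\subset\mathbb R^2$, and a choice of best responses, for which the Euclidean algorithm started at $0$ has*

$$\operatorname{gap}(\hat x)=\Omega\big(\eta/\ln^2(1/\eta)\big)$$

*for all constant steps $\eta\le1/4$ and all $T\ge2$.*

*Proof:* Let $\psi(p)=1/\ln(e/p)$ on $(0,1]$, and define the concave function

$$g(P)=-|P|-\int_0^{|P|}\psi(p)\,dp .$$

Let $X$ be the closed convex hull of the pairs $(s,c)$ for which $sP+c$ is tangent to $g$ at a point with $0<|P|<1$. Put $\mathcal L(P,(s,c))=sP+c$. Then $\min_X\mathcal L(P,\cdot)=g(P)$ and $v=0$. At $P=0$, respond with $(1,0)$. At every other interior point, the best response is the tangent.

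Each slope has magnitude in $[1,2]$ and, when $P\ne0$, moves the iterate toward zero. So $|P^t|\le2\eta$, and no projection occurs. Each move has length at least $\eta$, so one of any two consecutive iterates has $|P^t|\ge\eta/2$.

The tangent at a point with $|P|=p$ has intercept

$$c(p)=\int_0^p\big(\psi(p)-\psi(q)\big)\,dq\ge\frac p2\big(\psi(p)-\psi(p/2)\big)=\frac{p\ln2}{2\ln(e/p)\ln(2e/p)} .$$

This intercept is nonnegative and increasing in $p$. Therefore $\operatorname{gap}(\hat x)\ge\mathcal L(0,\hat x)\ge c(\eta/2)/3$. ■

## VII. CONCLUSIONS

The theoretical and empirical rates reported for GAME describe different regimes. With a constant step, $T^{-1/2}$ is the correct rate uniformly over instances. On each fixed instance, every sufficiently small constant step gives the rate $1/T$ and eventually selects only columns from the optimal face. The same holds for mirror ascent against a best response in every polyhedral game. For Euclidean updates, the rate $T^{-1/2}$ can be improved in every fixed finite-dimensional convex game.

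Two questions remain. One is whether the dependence on $x_{\min}$ in Theorem V.1 can be removed while keeping the bound polynomial in $M$. The other is whether Theorem IV.1 extends to entropic updates.
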